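\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ekpr}{\bar{k}^\delta_{\mathrm{pr}}}
\newcommand{\kdp}{k^\delta_{\mathrm{dp}}}
\newcommand{\xdp}{x^\delta_{\kdp}}
\newcommand{\ppr}{\pi^{\mathrm{pr}}}
\newcommand{\eps}{\varepsilon}

\title{Exact Law, Sharp Constant and Optimal Reliability of a modified Discrepancy Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the truncation level chosen by Jahn's modified discrepancy principle is distributed. Under pure noise it is, after scaling and rounding, the stationary waiting time of a single server queue. Starting from this identity we find the exact constant in the probabilistic oracle inequality for every compact operator, and the critical fudge parameter that separates mean square convergence from an infinite mean squared error. For squared singular values of order $j^{-q}$, the mean squared error is finite precisely when the noise has $4+2q$ moments. We then show that for symmetric unimodal noise no estimator satisfies a mean square oracle inequality with fewer moments. If the tails are regularly varying, no estimator fails with a probability of smaller order either.
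\end{abstract}

\section{Introduction}

Let $K:\mathcal{X}\to\mathcal{Y}$ be a compact operator between infinite dimensional Hilbert spaces, injective and with dense range, and let $(\sigma_j,v_j,u_j)_{j\in\N}$ be its singular system, $\sigma_1\ge\sigma_2\ge\dots>0$. We want to recover $x^\dagger$ from
\[
 y^\delta=Kx^\dagger+\delta Z,
\]
where $\delta>0$ is known. The noise coefficients $\xi_j:=(Z,u_j)$ are independent copies of a random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. The spectral cut-off estimators are $x_k^\delta:=\sum_{j\le k}\sigma_j^{-1}(y^\delta,u_j)v_j$, $k\in\N_0$. Given $\tau>1$, the modified discrepancy principle of Jahn \cite{J21} selects
\begin{equation}\label{rule}
 \kdp:=\sup_{m\in\N}\ \min\Big\{0\le k\le m~:~\sum_{j=k+1}^m(y^\delta,u_j)^2\le\tau^2m\delta^2\Big\}.
\end{equation}

In \cite{J22} this rule is compared with the best truncation level for the realised noise. The strength of a signal is measured there by $\ekpr(x^\dagger):=\min\{k\in\N_0:k\delta^2\ge\sum_{j>k}(Kx^\dagger,u_j)^2\}$. For an estimator $\hat x$, $A\ge1$ and $\kappa\in\N$ we accordingly define the failure probability
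\[
 \pi_\kappa(A;\hat x):=\sup_{\ekpr(x^\dagger)\ge\kappa}\P\Big(\|\hat x-x^\dagger\|^2>A\min_{k\in\N_0}\|x_k^\delta-x^\dagger\|^2\Big).
\]
We write $\ppr_\kappa(A;\hat x)$ if both errors are taken in the weak norm $\|K\cdot\|$, and we omit $\hat x$ if it is $\xdp$. By \cite{J22}, $\ppr_\kappa(A)\to0$ for large $A$. If $\sigma_j^2\asymp j^{-q}$ and $\E\xi^4<\infty$, then also $\pi_\kappa(A)=O(\kappa^{-1/2})$ for large $A$.

These results come from discarding an event on which the noise is atypical. They do not say how often the rule really fails, or how badly. We therefore ask: \emph{what is the distribution of $\kdp$, and could another method avoid its failures?} It turns out that \eqref{rule} is Lindley's recursion for a queue with service times $\delta^{-2}(y^\delta,u_j)^2$ and interarrival time $\tau^2$. For mildly ill-posed problems our results specialise as follows.

\begin{corollary}\label{cor}
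Let $\sigma_j^2\sim cj^{-q}$ with $c,q>0$, and put $A_*:=1+(1+q)\tau^2$.
\begin{enumerate}[(i)]
\item If $A>A_*$ and $\E|\xi|^p<\infty$ for some $p\ge2$, then $\pi_\kappa(A)=o(\kappa^{1-p/2})$. If $A<A_*$, then $\pi_\kappa(A)=1$ for all $\kappa$.
\item If $\E|\xi|^{4+2q}<\infty$ and $A>A_*$, there is $C$ such that for all $x^\dagger$ and $\delta$
\begin{equation}\label{ms}
 \E\|\xdp-x^\dagger\|^2\le A\min_{k\in\N_0}\E\|x_k^\delta-x^\dagger\|^2+C\delta^2.
\end{equation}
This is false for $A<A_*$. If $\E|\xi|^{4+2q}=\infty$, the left hand side is infinite for all $x^\dagger$, $\delta$ and $\tau$.
\item If $\xi$ has a symmetric unimodal density and $\E|\xi|^{4+2q}=\infty$, then no estimator satisfies \eqref{ms} for all $x^\dagger$, whatever $A$, $C$ and $\delta$.
\end{enumerate}
\end{corollary}

The rule \eqref{rule} has since been extended to Landweber iteration \cite{J22b} and to an unknown noise level \cite{J22c}, with guarantees in probability. The experiments in \cite{J22c} show that \eqref{rule} deteriorates under heavy tails. Whether the approach can yield mean square rates under Gaussian noise was asked in \cite{J21}, and Theorem \ref{th3} with Proposition \ref{p3} answers this. For the classical discrepancy principle with an estimated noise level, failure of mean square convergence and its repair by an emergency stop appear in \cite{HJP}.

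Under Gaussian noise, other rules are known to satisfy mean square oracle inequalities \cite{CGPT,CG,G,LW}, some of them with leading constant one for mildly ill-posed problems. Thus $A_*$ is the exact constant of the rule \eqref{rule}, not of the problem. Under moment conditions the closest result we know is due to Baraud \cite{B}, who treats penalised least squares in direct regression with more than four moments. Corollary \ref{cor} gives the exact number of moments for each degree of ill-posedness, including the endpoint, and its necessity for all estimators.

Fluctuation theory was brought into order selection by Shibata \cite{S} and Woodroofe \cite{W}. Akaike's criterion selects the location of the maximum of a random walk, whereas \eqref{rule} is governed by the height of that maximum. A critical tuning parameter for a rule of Lepski type was found, in density estimation, by Lacour and Massart \cite{LM}. Our lower bounds use the idea of Lepski \cite{L} and of Brown and Low \cite{BL} that accuracy at some signals forces errors at another.

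Section \ref{sec2} contains the results on the discrepancy principle and Section \ref{sec3} the lower bounds for other methods. The theorems are proved in Section \ref{sec4}, and Section \ref{sec5} evaluates the constants.

\section{Main Results}\label{sec2}

Put $\lambda:=\tau^2-1$ and $S_n:=\sum_{j\le n}\xi_j^2$. Let $W$ have the law of $\sup_{n\ge0}(S_n-\tau^2n)$ and be independent of $\xi,\xi_1,\xi_2,\dots$. It is finite by the law of large numbers, and it is the stationary waiting time of the queue mentioned above \cite{Li}. Writing $\E[U;H]$ for $\E[U\chi_H]$, we define
\begin{equation}\label{R}
 R(\tau):=\sum_{j=1}^\infty\sigma_j^{-2}\,\E\big[\xi^2;\ \xi^2+W>\tau^2j\big]\in[0,\infty].
\end{equation}

\begin{theorem}\label{th1}
Let $Y_j:=(y^\delta,u_j)/\delta$ and $W_k:=\sup_{m\ge k}\sum_{j=k+1}^m(Y_j^2-\tau^2)$. For every $x^\dagger$ and $k\in\N_0$,
\begin{equation}\label{lindley}
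 W_k=\max(W_{k+1}+Y_{k+1}^2-\tau^2,0),\qquad\{\kdp>k\}=\{W_k>\tau^2k\}.
\end{equation}
If $(x^\dagger,v_j)=0$ for all $j>k$, then $\P(\kdp>k)=\P(W>\tau^2k)$. For $x^\dagger=0$ we have
\[
 \kdp\stackrel{d}{=}\lceil W/\tau^2\rceil\qquad\text{and}\qquad\E\|\xdp\|^2=\delta^2R(\tau).
\]
\end{theorem}

If only $D$ coefficients are available, \eqref{lindley} started from $W_D=0$ carries out the maximisation over $m\le D$ in one backward pass.

We say that $\xi$ has \emph{tail index} $\nu>2$ if $\P(|\xi|>t)$ is regularly varying of index $-\nu$. We use three classical facts on waiting times, see \cite[Chapters X and XIII]{A}.
\begin{enumerate}
\item[(Q1)] If $r>0$ and $\E|\xi|^{2r+2}<\infty$, then $\E W^r<\infty$ \cite{KW}.
\item[(Q2)] If $\xi$ has tail index $\nu>2$, then $\P(W>t)\sim\lambda^{-1}\E(\xi^2-t)_+$ as $t\to\infty$ \cite{V}.
\item[(Q3)] If $\xi$ is Gaussian and $\gamma\in(0,\frac12)$ solves $\E e^{\gamma(\xi^2-\tau^2)}=1$, then $ce^{-\gamma t}\le\P(W>t)\le e^{-\gamma t}$ for some $c>0$ and all $t\ge0$ (Cram\'er--Lundberg).
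\end{enumerate}

The constant in the oracle inequality depends on the operator only through
\[
 \Gamma:=\limsup_{k\to\infty}\frac{k\sigma_k^{-2}}{\sum_{j\le k}\sigma_j^{-2}}\in[1,\infty].
\]

\begin{theorem}\label{th2}
Let $K$ be arbitrary.
\begin{enumerate}[(i)]
\item Let $A>1+\Gamma\tau^2$ and $\E|\xi|^p<\infty$ for some $p\ge2$. Then, as $\kappa\to\infty$,
\[
 \pi_\kappa(A)\le\P(S_\kappa+W>\tau^2\kappa)+O(\kappa^{-p/2})\to0.
\]
For Gaussian noise $\pi_\kappa(A)$ decays exponentially.
\item If $A<1+\Gamma\tau^2$, then $\pi_\kappa(A)=1$ for all $\kappa$.
\end{enumerate}
Both statements hold for $\ppr_\kappa$ with $\Gamma$ replaced by $1$.
\end{theorem}

So the sharp factor in front of the weak oracle error is $\sqrt{1+\tau^2}$. The saturation in the strong norm observed in \cite{J22} is measured exactly by $\Gamma$, and it is bounded precisely for the following operators.

\begin{proposition}\label{p1}
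We have $\Gamma<\infty$ if and only if $\sup_k\sigma_k/\sigma_{2k}<\infty$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{p1}]
Let $V_k=\sum_{j\le k}\sigma_j^{-2}$. Sufficiency follows from $V_k\ge\frac k2\sigma_{\lceil k/2\rceil}^{-2}$. Conversely, let $k\sigma_k^{-2}\le GV_k$ for all $k$. Then $V_{k-1}\ge(1-G/k)V_k$, so $V_{2k}\le CV_k$ for some $C$. Hence $2k\sigma_{2k}^{-2}\le GCV_k\le GCk\sigma_k^{-2}$.
\end{proof}

To make the bound in Theorem \ref{th2} explicit we set $\Lambda_\kappa(a):=a^{-1}\E[\xi^2;\ \xi^2>a\kappa]$ for $a>0$. Under tail index $\nu$, Karamata's theorem gives
\begin{equation}\label{kar}
 \Lambda_\kappa(a)\sim\frac{\nu}{\nu-2}\,a^{-\nu/2}\,\kappa\,\P(\xi^2>\kappa)\to0,\qquad\sum_{j>\kappa}\P(\xi^2>aj)\sim\frac2\nu\Lambda_\kappa(a).
\end{equation}

\begin{proposition}\label{p2}
Let $A>1+\Gamma\tau^2$. If $\E|\xi|^p<\infty$ with $p\ge2$, then $\pi_\kappa(A)=o(\kappa^{1-p/2})$. If $\xi$ has tail index $\nu>2$, then
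\[
 \pi_\kappa(A)\le(1+o(1))\,\Lambda_\kappa(\tau^2-1).
\]
The same holds for $\ppr_\kappa(A)$ when $A>1+\tau^2$.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{p2}]
Put $U=S_\kappa-\kappa$. We have to bound $\P(U+W>\lambda\kappa)$. If $\E|\xi|^p<\infty$ with $p>2$, then $\P(U>\lambda\kappa/2)=o(\kappa^{1-p/2})$ by the Baum--Katz theorem \cite{BK}, and $\P(W>\lambda\kappa/2)=o(\kappa^{1-p/2})$ by (Q1). The case $p=2$ is contained in Theorem \ref{th2}.

Under tail index $\nu$ one has $\P(U>a\kappa)\sim\kappa\P(\xi^2>a\kappa)$ for each $a>0$ \cite{NTYY}. For $0<a<\lambda$,
\[
 \P(U+W>\lambda\kappa)\le\P(U>a\kappa)+\P(W>a\kappa)+\P\big(U>(\lambda-a)\kappa\big)\P\big(W>(\lambda-a)\kappa\big).
\]
By (Q2), the sum of the first two terms is equivalent to $\kappa\P(\xi^2>a\kappa)+\lambda^{-1}\E(\xi^2-a\kappa)_+\le\Lambda_\kappa(a)$, and the product is $O(\Lambda_\kappa(a)^2)$. Let $a\uparrow\lambda$ and use \eqref{kar}. The remainder in Theorem \ref{th2} is negligible if we take $\max(2,\nu-2)<p<\nu$.
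\end{proof}

We turn to the mean squared error. By Theorem \ref{th1} the function $R$ is non-increasing, since $\kdp$ is non-increasing in $\tau$. Define the critical fudge parameter
\[
 \tau_*:=\inf\{\tau>1~:~R(\tau)<\infty\}\in[1,\infty].
\]
Although it is defined through pure noise, it decides the behaviour at every signal.

\begin{theorem}\label{th3}
Let $K$ and the law of $\xi$ be arbitrary.
\begin{enumerate}[(i)]
\item If $\tau>\tau_*$, there is $C$ such that for all $x^\dagger$ and $\delta$
\begin{equation}\label{ms2}
 \E\|\xdp-x^\dagger\|^2\le C\min_{k\in\N}\Big(\frac{k\delta^2}{\sigma_k^2}+\sum_{j>k}(x^\dagger,v_j)^2\Big).
\end{equation}
In particular $\xdp\to x^\dagger$ in mean square as $\delta\to0$.
\item If $1<\tau<\tau_*$, then $\E\|\xdp-x^\dagger\|^2=\infty$ for all $x^\dagger$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{p3}
\begin{enumerate}[(i)]
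\item Let $\sigma_j^2\asymp j^{-q}$. Then $\tau_*=1$ if $\E|\xi|^{4+2q}<\infty$, and $\tau_*=\infty$ otherwise.
\item Let $\xi$ be Gaussian, $K$ arbitrary and $\beta:=\limsup_jj^{-1}\log\sigma_j^{-2}$. Then
\[
 \tau_*^2=\frac{2\beta}{1-e^{-2\beta}},
\]
which is read as $1$ for $\beta=0$ and as $\infty$ for $\beta=\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{p3}]
(i) Summing under the expectation in \eqref{R} shows that $R(\tau)$ is finite if and only if $\E[\xi^2(\xi^2+W)^{q+1}]$ is. This requires $\E|\xi|^{4+2q}<\infty$, and by (Q1) that condition suffices.

(ii) Let $\gamma$ be as in (Q3) and $s=\gamma\tau^2$. Then
\[
 ce^{-sj}\le\P(W>\tau^2j)\le\E[\xi^2;\ \xi^2+W>\tau^2j]\le\E[\xi^2e^{\gamma\xi^2}]\,e^{-sj}.
\]
Hence $R(\tau)$ is finite for $s>\beta$ and infinite for $s<\beta$. The equation for $\gamma$ reads $1-2\gamma=e^{-2s}$, that is, $\tau^2=2s/(1-e^{-2s})$. The right hand side increases strictly from $1$ to $\infty$ on $s>0$.
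\end{proof}

\section{Comparison to other parameter choice strategies}\label{sec3}

We now compare the discrepancy principle with all competitors at once. An \emph{estimator} is any measurable $\mathcal X$-valued function of the data. It may depend on $K$, $\delta$, $\kappa$ and the law of $\xi$. A \emph{truncation rule} is an estimator $x^\delta_{\tilde k}$ with a data-driven index $\tilde k$. Throughout this section $\xi$ has a symmetric density $f$ which is non-increasing on $(0,\infty)$.

\begin{theorem}\label{th4}
Let $\xi$ have tail index $\nu>2$, and let $K$ and $A\ge1$ be arbitrary.
\begin{enumerate}[(i)]
\item Every sequence of estimators satisfies $\pi_\kappa(A;\hat x_\kappa)\ge(\frac2\nu-o(1))\Lambda_\kappa(4A)$, and likewise for $\ppr_\kappa$.
\item Every sequence of truncation rules satisfies $\ppr_\kappa(A;\hat x_\kappa)\ge(1-o(1))\Lambda_\kappa(A)$.
\end{enumerate}
\end{theorem}

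By (i) and Proposition \ref{p2}, whenever $A>1+\Gamma\tau^2$ the smallest possible failure probability has the order $\kappa\P(\xi^2>\kappa)$, and the discrepancy principle attains it. Part (ii) also brackets the constants. In the weak norm the discrepancy principle works with any squared constant above $\tau^2+1$. A truncation rule that is asymptotically as reliable needs a squared constant of at least $\tau^2-1$. We do not determine the exact trade-off inside this interval.

Next we show that the infinite mean squared errors of Proposition \ref{p3} reflect an obstruction for all methods.

\begin{theorem}\label{th5}
Suppose that, for some $\delta$ and $C$, an estimator satisfies \eqref{ms2} in place of $\xdp$ for all $x^\dagger$. Then
\begin{equation}\label{series}
 \sum_{j=1}^\infty j\sigma_j^{-2}\,\P(\xi^2>cj)<\infty\quad\text{for some }c>0.
\end{equation}
In both settings of Proposition \ref{p3}, such an estimator exists if and only if $\tau_*<\infty$.
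\end{theorem}

One might hope that adaptation to source conditions, being a weaker demand, survives with fewer moments. The next theorem gives its price. For $\sigma_j^2\asymp j^{-q}$ and $\mu>0$ put
\[
 \mathcal X_\mu:=\{(K^*K)^{\mu/2}z:\|z\|\le1\},\qquad r_\mu:=\delta^{\frac{2q\mu}{q\mu+q+1}},\qquad D_\mu:=\big\lceil\delta^{-\frac2{q\mu+q+1}}\big\rceil.
\]
The a priori choice $k=D_\mu$ has mean squared error $O(r_\mu)$ on $\mathcal X_\mu$ under any noise of finite variance.

\begin{theorem}\label{th6}
Let $\sigma_j^2\asymp j^{-q}$ and let $\xi$ have tail index $\nu\in(2,4+2q)$. Fix $\mu>0$ and put $\rho:=\delta^2D_\mu^{q+2}\,\P(\xi^2>D_\mu)$, which is $o(r_\mu)$ as $\delta\to0$.
\begin{enumerate}[(i)]
\item If a family of estimators has mean squared error $O(r_\mu)$ uniformly on $\mathcal X_\mu$, then its mean squared error at $x^\dagger=0$ is at least $c\rho$, for some $c>0$ and all small $\delta$.
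\item For every $\mu'\ge\mu$, the truncation level $\min(\kdp,D_\mu)$ gives mean squared error $O(r_{\mu'}+\rho)$ uniformly on $\mathcal X_{\mu'}$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\xi$ be a normalised Student variable with $\nu\in(2,4+2q)$ degrees of freedom, and let $\mu'>\mu$. Since $0\in\mathcal X_{\mu'}$, one estimator can attain both $r_\mu$ on $\mathcal X_\mu$ and $r_{\mu'}$ on $\mathcal X_{\mu'}$ if and only if $\rho=O(r_{\mu'})$. This means
\[
 \nu\ge4+2q-2(q+1)\frac{q\mu+q+1}{q\mu'+q+1},
\]
which fails for large $\mu'$. For numerical differentiation, where $q=2$, mean square adaptation to all these source sets is therefore impossible with fewer than eight degrees of freedom.
\end{example}

\section{Proofs}\label{sec4}

We treat both norms together. Let $w_j=\sigma_j^{-2}$ for the strong norm and $w_j=1$ for the weak norm, so that $(w_j)$ is non-decreasing. Put $\theta_j:=(Kx^\dagger,u_j)/\delta$, so that $Y_j=\theta_j+\xi_j$, and
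\[
 V_k:=\sum_{j\le k}w_j,\qquad N_k:=\sum_{j\le k}w_j\xi_j^2,\qquad B_k:=\sum_{j>k}w_j\theta_j^2,\qquad b_k:=\sum_{j>k}\theta_j^2.
\]
The squared error of $x_k^\delta$ is $\delta^2L(k)$ with $L(k):=N_k+B_k$. Note that $w_{k+1}b_k\le B_k$, and that $\ekpr(x^\dagger)\ge\kappa$ is equivalent to $b_{\kappa-1}>\kappa-1$. We abbreviate $\hat k=\kdp$ and read $\Gamma$ as $\limsup_kkw_k/V_k$. Constants $c,C>0$ may change from line to line, but never depend on $x^\dagger$, $\delta$ or $\kappa$.

If $\E|\xi|^p<\infty$ with $p\ge2$, the inequalities of Doob and Marcinkiewicz--Zygmund give
\begin{equation}\label{mz}
 \E\sup_{i\le n}\Big|\sum_{j=i}^na_j\xi_j\Big|^p\le C\Big(\sum_ja_j^2\Big)^{p/2}\qquad\text{for all }a\in\ell^2.
\end{equation}
The cross terms will be controlled by $M_k:=\sup_{k<i\le n}|\sum_{j=i}^n\theta_j\xi_j|$. This is non-increasing in $k$, and $\E M_k^p\le Cb_k^{p/2}$.

\begin{proof}[Proof of Theorem \ref{th1}]
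The recursion follows by splitting off the first summand in the definition of $W_k$. The sum in \eqref{rule} is non-increasing in $k$. Therefore
\begin{equation}\label{char}
 \hat k>k\quad\Longleftrightarrow\quad\sum_{j=k+1}^mY_j^2>\tau^2m\ \text{ for some }m>k.
\end{equation}
Subtracting $\tau^2(m-k)$ from both sides gives \eqref{lindley}. With the recursion we obtain, for $j\ge1$,
\begin{equation}\label{char2}
 \{\hat k\ge j\}=\{Y_j^2+W_j>\tau^2j\}.
\end{equation}
If $\theta_j=0$ for $j>k$, then $W_k$ has the law of $W$. This proves both statements on the distribution. For $x^\dagger=0$ we have $L(\hat k)=\sum_jw_j\xi_j^2\chi_{\{\hat k\ge j\}}$. Since $W_j$ is independent of $\xi_j$, the formula for the mean squared error follows from \eqref{char2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
For $\tau'>1$ let $\ell$ be the index which \eqref{rule} selects with parameter $\tau'$ from the data $\delta Z$. It is almost surely finite, and $\E N_\ell=R(\tau')$. Suppose that
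\begin{equation}\label{small}
 b_{j-1}\le(\tau-\tau')^2j.
\end{equation}
Then for $m\ge j$ the Euclidean norms of $(Y_j,\dots,Y_m)$ and $(\xi_j,\dots,\xi_m)$ differ by at most $|\tau-\tau'|\sqrt m$. By \eqref{char},
\begin{equation}\label{comp}
 \{\hat k\ge j\}\subset\{\ell\ge j\}\ \text{ if }\tau'<\tau,\qquad\{\ell\ge j\}\subset\{\hat k\ge j\}\ \text{ if }\tau'>\tau.
\end{equation}
For $\tau'\ne\tau$ let $j_0$ be the largest $j$ violating \eqref{small}, or $0$ if there is none. For $\tau'<\tau$ we get $\hat k\le\max(j_0,\ell)$. In particular $\hat k$ is always almost surely finite.

(i) Choose $\tau'\in(1,\tau)$ with $R(\tau')<\infty$ and let $m\in\N$. We have $\E N_{\hat k}\le V_{j_0}+R(\tau')$. If $j_0\le m$, then $V_{j_0}\le mw_m$. Otherwise
\[
 V_{j_0}\le j_0w_{j_0}\le(\tau-\tau')^{-2}w_{j_0}b_{j_0-1}\le(\tau-\tau')^{-2}B_m.
\]
If $\hat k<m$, then \eqref{char} and the triangle inequality give $\sqrt{b_{\hat k}-b_m}\le\tau\sqrt m+\sqrt{S_m}$. Thus $\E B_{\hat k}\le B_m+(\tau+1)^2mw_m$, and altogether
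\begin{equation}\label{msb}
 \E L(\hat k)\le C(mw_m+B_m)+R(\tau').
\end{equation}
Since $mw_m\ge w_1$, this implies \eqref{ms2}.

(ii) Choose $\tau'\in(\tau,\tau_*)$. By \eqref{comp}, $\E N_{\hat k}\ge\sum_{j>j_0}w_j\E[\xi_j^2;\ell\ge j]$. This is the divergent series $R(\tau')$ with finitely many terms removed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(i) Here $\Gamma<\infty$. Fix $\eps\in(0,\frac14)$ and a signal with $b_{\kappa-1}>\kappa-1$. Consider the events
\begin{align*}
 \Omega_1&:=\{2M_k\le\eps(b_k+\kappa)\ \text{ for all }k\ge0\},\\
 \Omega_2&:=\{N_n\ge(1-\eps)V_n\text{ and }S_{n-1}\ge(1-\eps)n\ \text{ for all }n\ge\kappa\},\\
 \Omega_3&:=\{S_n\le\tau^2n\ \text{ for all }n\ge\kappa\}.
\end{align*}
We first bound the probabilities of their complements. For $i\ge0$ let $k_i$ be the smallest $k$ with $b_k+\kappa\le2^{i+1}\kappa$. A violation of $\Omega_1$ at an index with $2^i\kappa\le b_k+\kappa\le2^{i+1}\kappa$ implies $2M_{k_i}>\eps2^i\kappa$. Hence
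\begin{equation}\label{peel}
 \P(\Omega_1^c)\le\sum_{i\ge0}\P(2M_{k_i}>\eps2^i\kappa)\le C\sum_{i\ge0}(2^i\kappa)^{-p/2}\le C\kappa^{-p/2}.
\end{equation}
Next choose $T$ with $\E\min(\xi^2,T)\ge1-\eps/2$. We apply Hoeffding's inequality to the truncated variables and use $\sum_{j\le n}w_j^2\le w_nV_n$ and $\Gamma<\infty$. This gives
\begin{equation}\label{hoef}
 \P\big(N_n<(1-\eps)V_n\big)\le\exp\Big(-\frac{\eps^2V_n}{2T^2w_n}\Big)\le e^{-cn}.
\end{equation}
The same argument applies to $S_{n-1}$, so $\P(\Omega_2^c)\le Ce^{-c\kappa}$. Finally $\P(\Omega_3^c)=\P(S_\kappa+W>\tau^2\kappa)$, which tends to zero by the law of large numbers.

For Gaussian noise $\P(\Omega_3^c)$ is exponentially small by (Q3) and Chernoff's bound. So is the first sum in \eqref{peel}, because then $\P(M_k>z)\le2e^{-z^2/(8b_k)}$.

It remains to prove the oracle inequality on $\Omega_1\cap\Omega_2\cap\Omega_3$. Let $\kappa\ge1/\eps$ be so large that $nw_n\le(\Gamma+\eps)V_n$ for $n\ge\kappa$. Let $m\in\N_0$ be arbitrary, $\bar m:=\max(m,\kappa)$ and $G:=(\Gamma+\eps)/(1-\eps)$. Then
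\begin{equation}\label{orl}
 \bar mw_{\bar m}\le G\,L(m).
\end{equation}
For $m\ge\kappa$ this follows from $\Omega_2$. For $m<\kappa$ it follows from $L(m)\ge w_\kappa b_{\kappa-1}\ge(1-\eps)\kappa w_\kappa$. If $\hat k\ne m$, one of three cases occurs.

\emph{Case $\hat k<m$.} Put $\Delta=b_{\hat k}-b_m$. By \eqref{char} and $\Omega_1$,
\[
 \tau^2m\ge\sum_{j=\hat k+1}^mY_j^2\ge\Delta-2M_{\hat k}\ge(1-\eps)\Delta-\eps b_m-\eps\kappa.
\]
Multiplying by $w_m$ and using \eqref{orl} and $w_mb_m\le L(m)$, we obtain
\[
 L(\hat k)-L(m)\le w_m\Delta\le\frac{(\tau^2+\eps)G+\eps}{1-\eps}\,L(m).
\]

\emph{Case $m<\hat k\le\kappa$.} By $\Omega_3$ and \eqref{orl},
\[
 L(\hat k)-L(m)\le N_{\hat k}\le w_\kappa S_\kappa\le\tau^2G\,L(m).
\]

\emph{Case $\hat k>\bar m$.} By \eqref{char} there is $n\ge\hat k$ with
\[
 \tau^2n<\sum_{j=\hat k}^nY_j^2\le b_{\hat k-1}+2M_{\hat k-1}+S_n-S_{\hat k-1}\le(1+\eps)b_{\hat k-1}+\eps\hat k+\tau^2n-(1-\eps)\hat k.
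\]
The terms $\tau^2n$ cancel, so $(1-2\eps)\hat k\le(1+\eps)b_{\hat k-1}$. Since $w_{\hat k}b_{\hat k-1}\le B_m$, it follows that
\[
 L(\hat k)-L(m)\le N_{\hat k}\le\tau^2\hat kw_{\hat k}\le\tau^2\frac{1+\eps}{1-2\eps}\,L(m).
\]
As $\eps\to0$, the three factors tend to $\Gamma\tau^2$, $\Gamma\tau^2$ and $\tau^2$. So for small $\eps$ we have $L(\hat k)\le AL(m)$ for all $m$.

(ii) Choose $a\in(0,\tau^2)$ with $A<1+a\Gamma$, and let $n\to\infty$ along a sequence with $nw_n/V_n\to\Gamma$. Take $\theta_{n-1}=n$, $\theta_n=\sqrt{an}$ and all other coefficients zero. Then $\ekpr\ge n-1$, which eventually exceeds $\kappa$. By \eqref{char2}, $\P(\hat k=n-1)\to1$. Moreover
\begin{equation}\label{ex}
 L(n)=N_n,\qquad L(n-1)=N_n+w_n(an-\xi_n^2).
\end{equation}
The variable $N_n/V_n$ is non-negative with mean one, hence bounded in probability. If $\Gamma<\infty$ it converges to one, since $\E|N_n/V_n-1|=2\E(1-N_n/V_n)_+\to0$ by \eqref{hoef}. For finite and for infinite $\Gamma$ we conclude that $\P(L(n-1)>AL(n))\to1$.
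\end{proof}

The lower bounds rest on the following proposition, which says that a large noise coefficient can be imitated by a signal. We write $\P_\theta$ and $\E_\theta$ for the model $Y_j=\theta_j+\xi_j$, and $e_j$ for the $j$-th unit vector. For an estimator $\hat x$ we put $\hat\theta_j:=\sigma_j(\hat x,v_j)/\delta$. Its squared error is $\delta^2\hat L$ with $\hat L:=\sum_jw_j(\hat\theta_j-\theta_j)^2$.

\begin{proposition}\label{p4}
Let $f$ be as in Section \ref{sec3}, let $z,r>0$, and let $I\subset\{t\in\R:|t|\ge z\}$ be a Borel set. For every measurable function $h\ge0$ of the data,
\begin{equation}\label{mimic}
 \E_\theta\big[h;\ |\xi_j|\ge z-r\big]\ge\int_If(|t|+r)\,\E_{\theta+te_j}\big[h;\ |\xi_j|\le r\big]\,{\rm d}t.
\end{equation}
In particular, if $\E_{te_j}(\hat\theta_j-t)^2\le z^2/16$ for all $t\in I$, then
\begin{equation}\label{mimic2}
 \E_0\hat\theta_j^2\ge\frac{z^2}8\int_If(|t|+2)\,{\rm d}t.
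\end{equation}
\end{proposition}
\begin{proof}[Proof of Proposition \ref{p4}]
Let $H(y)$ be the expectation of $h$ over the other coordinates when $Y_j=\theta_j+y$. The right hand side of \eqref{mimic} equals
\[
 \int_\R H(y)\int_{I\cap[y-r,y+r]}f(|t|+r)f(y-t)\,{\rm d}t\,{\rm d}y.
\]
The inner integral vanishes unless $|y|\ge z-r$. It is at most $f(y)$, because $|t|+r\ge|y|$ on its domain. This proves \eqref{mimic}.

For \eqref{mimic2} take $h=\hat\theta_j^2$ and $r=2$. By Chebyshev's inequality, under $\P_{te_j}$ each of the events $|\hat\theta_j|<z/2$ and $|\xi_j|>2$ has probability at most $1/4$. So the expectation under the integral in \eqref{mimic} is at least $z^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $\pi$ denote the failure probability in question. Since $\Lambda_\kappa\to0$, it suffices to consider subsequences along which $\pi\to0$. Fix $a>A$ and $r>0$, and write $n_j=\max(j,\kappa)$. In part (i) we set
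\[
 J=\{j:j>\kappa\},\qquad z_j=2\sqrt{an_j},\qquad H_j=\{|\hat\theta_j|>\sqrt{an_j}\}.
\]
In part (ii), with $\tilde k$ the selected index, we set
\[
 J=\{j:j\ne\kappa\},\qquad z_j=\sqrt{an_j},\qquad H_j=\{\tilde k\ge j\}.
\]
In both parts $w_j=w_{n_j}$ for $j\in J$. Let $\theta^0=\sqrt\kappa\,e_\kappa$. This signal and all $\theta^0+te_j$ with $j\in J$ satisfy $\ekpr\ge\kappa$.

Consider first $\theta^0+te_j$ with $|t|\ge z_j$. Here $\min_kL(k)\le L(n_j)\le w_jS_{n_j}$, while $\hat L\ge an_jw_j$ on $H_j^c$. Therefore
\[
 \P_{\theta^0+te_j}(H_j^c)\le\pi+\P(AS_{n_j}\ge an_j)=o(1),
\]
uniformly in $j$ and $t$. Put $F_j:=H_j\cap\{|\xi_j|\ge z_j-r\}$. Then \eqref{mimic} with $h=\chi_{H_j}$ gives
\[
 \P_{\theta^0}(F_j)\ge\big(\P(|\xi|\le r)-o(1)\big)\,\P(|\xi|\ge z_j+r).
\]

Now consider $\theta^0$. Here $\min_kL(k)\le L(0)=\kappa w_\kappa$. For large $\kappa$ we have $\hat L\ge w_j(\sqrt{an_j}-r)^2>A\kappa w_\kappa$ on $F_j$, so the oracle inequality fails on every $F_j$. By Bonferroni's inequality and the independence of the $\xi_j$,
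\[
 \pi\ge\big(\P(|\xi|\le r)-o(1)\big)\sum_{j\in J}\P(|\xi|\ge z_j+r)-\Big(\sum_{j\in J}\P(|\xi|\ge z_j-r)\Big)^2.
\]
Since $\min_jz_j\to\infty$, the shifts by $r$ do not affect the asymptotics of the two sums. By \eqref{kar} they are equivalent to $\frac2\nu\Lambda_\kappa(4a)$ in part (i), and to $\kappa\P(\xi^2>a\kappa)+\frac2\nu\Lambda_\kappa(a)\sim\Lambda_\kappa(a)$ in part (ii). In particular the squared sum is negligible. Let $r\to\infty$ and $a\downarrow A$, using \eqref{kar} once more.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
For $\theta=te_j$, inequality \eqref{ms2} with $k=j$ gives $\E_{te_j}(\hat\theta_j-t)^2\le Cj$. We apply \eqref{mimic2} with $z^2=16Cj$ and $I=\{|t|\ge z\}$ and sum over $j$:
\[
 \infty>\E_0\hat L\ge2C\sum_jjw_j\,\P\big(|\xi|\ge4\sqrt{Cj}+2\big).
\]
This implies \eqref{series}. For $\sigma_j^2\asymp j^{-q}$, condition \eqref{series} is equivalent to $\E|\xi|^{4+2q}<\infty$. For Gaussian noise it forces $\beta<\infty$. In both cases $\tau_*<\infty$ by Proposition \ref{p3}. The converse is Theorem \ref{th3}(i).
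\end{proof}

\begin{proof}[Proof of Theorem \ref{th6}]
Write $D=D_\mu$ and note that $r_\mu\asymp D^{-q\mu}\asymp\delta^2D^{q+1}$.

(i) Let the mean squared error on $\mathcal X_\mu$ be at most $C_0r_\mu$. Choose $\eps>0$, independent of $\delta$, such that $\sigma_j^{2\mu}\ge64C_0r_\mu$ for all $j\le\eps D$. For $\eps D/2\le j\le\eps D$ put $z_j^2:=16C_0r_\mu/(\delta^2w_j)$, which is of order $D$.

If $z_j\le|t|\le2z_j$, the signal $\theta=te_j$ corresponds to a multiple of $v_j$ with squared norm at most $64C_0r_\mu$. It therefore lies in $\mathcal X_\mu$, and $\E_{te_j}(\hat\theta_j-t)^2\le z_j^2/16$. By \eqref{mimic2} and regular variation, for small $\delta$,
\[
 \delta^2w_j\E_0\hat\theta_j^2\ge2C_0r_\mu\,\P(z_j+2\le|\xi|\le2z_j+2)\ge c\,r_\mu\P(\xi^2>D).
\]
The number of these indices is of order $D$, and summation gives the claim.

(ii) Let $m=D_{\mu'}$, so that $m\le D$ for $\delta\le1$. The proof of \eqref{msb} applies to $\min(\hat k,D)$ with any $\tau'\in(1,\tau)$. Indeed, the bias bound is unchanged, and $N_{\min(\hat k,D)}\le N_{j_0}+N_{\min(\ell,D)}$. So $R(\tau')$ is replaced by the sum of its first $D$ terms. On $\mathcal X_{\mu'}$ we have $\delta^2(mw_m+B_m)\le Cr_{\mu'}$. If $W'$ is the waiting time for $\tau'$, then (Q2) and \eqref{kar} yield
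\[
 \E[\xi^2;\ \xi^2+W'>\tau'^2j]\le\E[\xi^2;\ \xi^2>j/2]+\P(W'>j/2)\le Cj\,\P(\xi^2>j).
\]
Since $\nu<4+2q$, Karamata's theorem gives $\delta^2\sum_{j\le D}j^{q+1}\P(\xi^2>j)\le C\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\Gamma=1+q$, so (i) follows from Theorem \ref{th2} and Proposition \ref{p2}. Inequality \eqref{ms} implies \eqref{ms2}, so (iii) follows from Theorem \ref{th5}. The last statement of (ii) follows from Theorem \ref{th3} and Proposition \ref{p3}. For the signals in \eqref{ex}, $L(\hat k)/V_n\to1+a\Gamma$ in probability, while $\E L(n)=V_n\to\infty$. By Fatou's lemma, \eqref{ms} fails for $A<A_*$.

It remains to prove \eqref{ms} for $A>A_*$. Let $p=4+2q$ and $m\in\N_0$. We begin with the bias. For $z>0$, the event $(b_{\hat k}-b_m)_+>(\tau\sqrt m+z)^2$ is either empty or equal to $\{\hat k\le k'\}$, where $k'<m$ is the largest index with $b_{k'}-b_m>(\tau\sqrt m+z)^2$. On this event $(Y_{k'+1},\dots,Y_m)$ has norm at most $\tau\sqrt m$. Taking its inner product with the deterministic unit vector $a$ proportional to $(\theta_{k'+1},\dots,\theta_m)$, we find $\sum_ja_j\xi_j<-z$. By \eqref{mz} this has probability at most $Cz^{-p}$. Integration over $z$ and Minkowski's inequality give, with $w_0:=0$,
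\begin{equation}\label{bias}
 \E B_{\hat k}\le B_m+w_m\E(b_{\hat k}-b_m)_+\le B_m+w_m(\tau\sqrt m+C)^2.
\end{equation}

For the variance, let $j_1$ be the largest $j$ with $b_{j-1}>j$, or $0$ if there is none. If $j_1>m$, then $V_{j_1}\le j_1w_{j_1}\le B_m$. So $V_{j_1}\le V_m+B_m$ in any case. Now let $j>j_1$, and let $W_j^0$ be the variable $W_j$ formed from pure noise. We have $W_j\le W_j^0+b_j+2M_j$ and $\theta_j^2+b_j\le j$. By \eqref{char2}, $\hat k\ge j$ implies
\[
 \lambda j<\xi_j^2+2\sqrt j\,|\xi_j|+W_j^0+2M_j.
\]
Hence $\xi_j^2+W_j^0>cj$ or $M_j>cj$, with $c$ depending only on $\tau$. Both $W_j^0$ and $M_j$ are independent of $\xi_j$, and $\P(M_j>cj)\le Cj^{-p/2}=Cj^{-2-q}$. By (Q1),
\[
 \sum_{j>j_1}w_j\E[\xi_j^2;\ \hat k\ge j]\le C\,\E[\xi^2(\xi^2+W)^{q+1}]+C\sum_jj^{-2}\le C.
\]
Together with \eqref{bias} this gives
\[
 \E L(\hat k)\le V_m+2B_m+w_m(\tau\sqrt m+C)^2+C.
\]
We have $A>2$, and $w_m(\tau\sqrt m+C)^2\le(A-1)V_m$ for all but finitely many $m$. So the right hand side is at most $A(V_m+B_m)+C=A\,\E L(m)+C$.
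\end{proof}

\section{Numerical comparison}\label{sec5}

We evaluate the formulas for $\tau=1.5$, the value used in the experiments of \cite{J22}. No simulation is involved. The table lists the factor $\sqrt A$ in front of the oracle error.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & weak norm & $\sigma_j^2=j^{-2}$ & $\sigma_j^2=j^{-4}$\\
\midrule
constant in \cite{J22} & $16.7$ & $376$ & $4348$\\
sharp constant & $1.80$ & $2.78$ & $3.50$\\
\bottomrule
\end{tabular}
\end{center}

For Gaussian noise and $\sigma_j^2=e^{-j}$, the setting of the counter example to the balancing principle in \cite{J22}, Proposition \ref{p3} gives $\tau_*=\sqrt{2/(1-e^{-2})}\approx1.521$. With $\tau=1.5$ the modified discrepancy principle therefore has infinite mean squared error for every solution and every noise level. With $\tau=1.53$ it converges in mean square for every solution.

\end{document}
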